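# Gaussian Projection Hashing with Wide Buckets Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Euclidean hash function of Datar, Immorlica, Indyk and Mirrokni projects a point onto a Gaussian direction and rounds it to a randomly shifted grid of width $r$. Later schemes have better exponents, but they reach them at small collision probabilities. We ask whether the original scheme can be improved at its own collision probability.

For wide buckets it cannot. Let the approximation factor $c$ be a power of two, and let $r/c$ exceed an absolute constant. In the limit of high dimension, no hash family that makes near points collide as often makes far points collide less often. This determines the optimal trade-off between $p_1$ and $p_2$ exactly on an interval of values of $p_1$. The competing family is arbitrary.

## 1. INTRODUCTION

Locality-sensitive hashing (LSH) [11] solves near neighbor problems by means of random hash functions. Points within distance $1$ must collide with probability at least $p_1$, and points beyond distance $c$ with probability at most $p_2$. The query time is governed by $\rho=\ln(1/p_1)/\ln(1/p_2)$.

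For Euclidean space, Datar et al. [9] proposed $h(z)=\lfloor(a\cdot z+b)/r\rfloor$, with $a$ standard Gaussian and $b$ uniform in $[0,r]$. Two points at distance $t$ collide with probability
$$p_r(t)=E\,(1-t|g|/r)_+,\qquad g\sim N(0,1).$$
Ball carving [1] and lattices [5] later achieved $\rho\to1/c^2$. This limit is optimal by the bound $p_2\ge p_1^{c^2}-o(1)$ of [16], which strengthened [14]. These constructions approach the limit only as $p_1\to0$.

For a given $p_1$, the smallest possible $p_2$ has remained unknown. When $p_1$ is close to $1$, the best bound we know of is $p_2\ge1-c(1-p_1)$ for integer $c$, which follows from the triangle inequality [6]. Both bounds fall strictly below the value attained in [9].

In this paper we show that the value attained in [9] is the optimum, for $c=2,4,8,\dots$ and $r\ge w_0c$. The result has three features:

- It is exact. The only error term vanishes as the dimension grows.
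- It assumes nothing about the number, shape or surface area of the buckets.
- It is specific to $l_2$. For $1<p<2$ the $p$-stable scheme with wide buckets is not optimal (Section 4).

To our knowledge, these are the first exactly determined nontrivial points of the Euclidean trade-off. Exact results are known on the Hamming cube [7, 10, 16], and a nearly tight trade-off is known on the sphere when far points are orthogonal [2].

Geometrically, our theorem says that parallel slabs minimize a difference of two Gaussian interaction energies. The closest results of this kind concern two phases. Daneri and Runa [8] prove that stripes minimize perimeter minus a power-law interaction, in a range depending on the dimension and the period. The preprint [17] finds stripe extremizers for an energy built from the heat correlation of a two-valued function. We need arbitrarily many cells, no perimeter term, and a range independent of the dimension.

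### 1.1 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The vector $Z$ is standard Gaussian in $\mathbb R^d$. We put $P_ag(z)=Eg(z+\sqrt aZ)$ and $P=P_1$. Matrices carry the Hilbert–Schmidt norm.

The positive constants $C$ (large) and $\gamma$ (small) may change from line to line. They do not depend on the dimension, the partition, or the width $w$. We always take $w$ sufficiently large, and in the proofs $o(1)$ refers to $w\to\infty$.

## 2. HASH FAMILIES AND PARTITIONS

DEFINITION 1. *A random function $h$ on $\mathbb R^d$ is $(1,c,p_1,p_2)$-sensitive if $\Pr[h(z)=h(z')]$ is at least $p_1$ whenever $\|z-z'\|_2\le1$, and at most $p_2$ whenever $\|z-z'\|_2>c$.*

THEOREM 1. *There is an absolute constant $w_0$ with the following property. Let $c\ge2$ be a power of two and $r\ge w_0c$. Every $(1,c,p_1,p_2)$-sensitive family on $\mathbb R^d$ with $p_1\ge p_r(1)$ satisfies*
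$$p_2\ \ge\ p_r(c)-C\left(\sqrt{(\ln d)/d}+c/d\right).$$

The scheme of [9] attains $(p_r(1),p_r(c))$ in every dimension. Theorem 1 therefore determines the optimal $p_2$, and the optimal $\rho$, for every $p_1\in[1-\gamma/c,1)$.

Consider a partition of $\mathbb R^d$ into finitely many measurable cells $A_k$, all periodic under one lattice. Let $Q(t)$ be the probability that $z$ and $z+tZ$ lie in the same cell, where $z$ is uniform in a period.

THEOREM 2. *For every $w\ge w_0$ there is $\eta\in(0,1)$ such that every such partition, in every dimension, satisfies*
$$Q(2)-p_w(2)\ \ge\ (2-\eta)\,\big(Q(1)-p_w(1)\big).$$

**Proof of Theorem 1:** Apply Theorem 2 at the scales $t=1,2,\dots,c/2$, with $w=r/t$. This gives
$$Q(c)-p_r(c)\ge\alpha\,(Q(1)-p_r(1)),$$
where $\alpha\in[1,c]$ depends only on $r$ and $c$. The inequality is affine in $Q$, so it also holds for random partitions.

We may assume that $d$ is large. Restrict $h$ to a fine grid in a large cube, extend it to be constant on grid cells, and repeat it periodically. Put $\epsilon=C\sqrt{(\ln d)/d}$ and measure lengths in units of $(1-\epsilon)/\sqrt d$. By concentration of $\|Z\|$, the expected $Q$ satisfies $Q(1)\ge p_1-1/d$ and $Q((1+3\epsilon)c)\le p_2+1/d$.

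By Fourier expansion, $Q(t)$ is a mixture of functions $e^{-st^2}$, so $|tQ'(t)|\le1$. Hence $Q(c)\le p_2+3\epsilon+1/d$, and the theorem follows. □

## 3. OUR CHARGING SCHEME

We write the inequality of Theorem 2 as the integral of a local cost. The cost can be negative only near the boundary between cells. Where that boundary is nearly flat, we erect a segment perpendicular to it and let the segment collect a share of the cost. The total share vanishes for slabs of width $w$. In general it is nonnegative, up to an error that the uncollected cost pays for.

This section proves Theorem 2 from four lemmas, whose proofs are in the appendices.

### 3.1 The local cost

Let $f_k=1_{A_k}$ and $u_k=Pf_k$. The *label* $k(z)$ is the index of the cell containing $z$. The *leader* $k^*=k^*(z)$ is the first index maximizing $u_k(z)$. Define
$$m=1-u_{k^*},\qquad B=\Pr[z+Z\notin A_{k^*},\ z-Z\notin A_{k^*}],$$
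$$\tau=u_{k^*}-u_{k(z)}+\sum_{k\ne k^*}\Pr[z+Z\in A_k,\ z-Z\in A_k].$$
The quantity $Q(1)$ is the mean of $u_{k(z)}(z)$, and $Q(2)$ is the mean probability that $z+Z$ and $z-Z$ share a cell. Both of these points lie in $A_{k^*}$ with probability $1-2m+B$. So for $0<\eta<1$ and any $\beta$,
$$Q(2)-(2-\eta)Q(1)+1-\eta+\beta\ \ge\ \text{mean of }\ (B+\tau+\beta-\eta m).\tag{1}$$

For parallel slabs of width $W$, each a separate cell, we have $\tau=0$ and equality in (1). At height $s$ in a slab,
$$m=\bar\Phi(s)+\bar\Phi(W-s),\qquad B=2\bar\Phi(\max(s,W-s)).$$
Write $m_0(s)$ and $B_0(s)$ for these functions when $W=w$. The cost integrated across one slab is
$$V(W)=4\int_{W/2}^W\bar\Phi-2\eta\int_0^W\bar\Phi+\beta W.$$
Choose $\eta,\beta$ so that $V(w)=V'(w)=0$, and define $L<w/2$ by $m_0(L)=\beta/\eta$. Then
$$\beta\sim2\bar\Phi(w/2),\qquad \eta\sim\sqrt{\pi/2}\;\beta w,\qquad L\sim\sqrt{2\ln w}.$$
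In particular, both $\beta$ and $\eta$ equal $e^{-w^2/8}$ up to powers of $w$.

The left side of (1) now vanishes for $Q=p_w$. It remains to prove that, over one period,
$$\int(B+\tau+\beta-\eta m)\,dz\ \ge\ 0.\tag{2}$$

### 3.2 Columns

Put $D=B+2\tau$, and let $a_0$ be a large constant fixed in Appendix A. Call $z$ *flat* if $m(z)>\beta/\eta$ and $P_aD(z)\le e^{-w^2/20}$ for $a=1,\dots,a_0$.

LEMMA 1. *Let $z$ be flat, with leader $i$. There are an index $j$ and a hyperplane, with signed distance function $v$, such that the following hold with $\gamma$ independent of $a_0$.*

*(a) Under $N(z,I)$, we have $f_i=1_{v>0}$ and $f_j=1_{v<0}$, except with probability $e^{-\gamma w^2}$.*

*(b) For $a=1,\dots,a_0$, these equalities hold on $\{1/w\le|v|\le\ln w\}$, except with probability $e^{-\gamma w^2}$ under $N(z,aI)$.*

*(c) Within distance $\gamma w$ of $z$, the functions $u_i-\Phi(v)$ and $u_j-\Phi(-v)$, and their first two derivatives, have norm at most $e^{-\gamma w^2}$.*

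Let $\Sigma$ be the set of flat points $y$ with $u_i(y)=u_j(y)$. By (c), $\Sigma$ lies locally on the smooth hypersurface $u_i=u_j$. Let $n$ be its unit normal pointing toward larger $u_i$, let $Dn$ be its shape operator, and put $\lambda=\operatorname{tr}Dn$. At such a point, Lemma 1 holds for the tangent hyperplane after decreasing $\gamma$.

The *column* of $y$ consists of two *arms*. The first arm is the set of points $y+sn$ of *height* $s\in(0,\ell)$. Here $\ell$ is the first positive height at which $u_i$ is not the unique largest $u_k$, or $w$ if that is smaller. By (c), $\ell\ge\gamma w$. The second arm is defined in the same way from $(j,-n)$. We state definitions for the first arm and use them for both.

We compare the cell with an exact slab. For a vector $\xi$ with $x=\xi\cdot n$, put
$$G(\xi)=f_i(y+\xi)-1_{0<x<w},\qquad \bar G(x)=E\,G(xn+Z^\perp),$$
where $Z^\perp$ is the part of $Z$ orthogonal to $n$. The sign of $G$ is determined by $x$. Writing $m(s)=1-u_i(y+sn)$, we have
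$$m(s)=m_0(s)-\int\bar G(x)\phi(x-s)\,dx.\tag{3}$$

Let $\omega(x)=\min(1,|x|,|x-w|)$ and
$$\varpi(x)=\omega(x)\cdot\begin{cases}\phi(x)&x<0,\\ \phi(x/2+1)&0\le x<0.99w,\\ \bar\Phi(x/2)&0.99w\le x<w,\\ \eta\,\bar\Phi(x-w+L)&x\ge w.\end{cases}$$
Note that $\omega\phi\le C\varpi$. The *near error* and the *far error* of the column are
$$N=\sum_{\rm arms}\int_{x<0.99w}|\bar G|\varpi,\qquad F=\sum_{\rm arms}\int_{x\ge0.99w}|\bar G|\varpi.$$
Always $N\le C$ and $F\le e^{-0.12w^2}$.

Call the column *wide* if $N\le e^{-0.11w^2}$. Since $\phi(x-s)\le e^{(s+2)^2/6}\phi(x/2+1)$, equation (3) shows that a wide column satisfies
$$m(s)\le\bar\Phi(s-1)+e^{-0.023w^2}\qquad(0\le s\le0.72w).\tag{4}$$

LEMMA 2.

*(a) We have $\|Dn\|^2\le\min(e^{-\gamma w^2},C(N+F))$. The Jacobian of $(y,s)\mapsto y\pm sn$ is $J(s)=e^{\pm\lambda s}(1+O(w^2\|Dn\|^2))$.*

*(b) Suppose that $m(z)>\beta/\eta$ and $P_aD(z)\le e^{-w^2/10}$ for $a=1,\dots,a_0$. Then $z$ lies on $\Sigma$, or on an arm at height at most $L+1$.*

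*(c) Every point lies on at most two arms. If it lies on two, and one belongs to a wide column, then its two heights add up to more than $0.72w$.*

### 3.3 Charges

Let $z$ lie on an arm at height $s$. Call the pair $z\pm Z$ *spanning* for this arm if one end has $n$-coordinate below $0.01w$ and the other above $0.99w$, measured from $y$. This requires $|Z\cdot n|>0.49w$. Let $B^*(s)$ be the probability that the pair is spanning and both ends are outside $A_i$.

Put $m_1=e^{-w^2/50}$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $0$ below $m_1$ and $1$ above $2m_1$, with $|\chi'|\le C/m_1$ and $|\chi''|\le C/m_1^2$. Define
$$\theta=\tfrac12(1-\chi(m))+\chi(m)\,1[s\le0.22w\text{ and the column is wide}],$$
$$\psi=\tfrac12(\beta-\eta m)_+-(\eta m-\beta)_+\,1_{s\le L+1}.$$
The *charge* of the arm at $z$ is
$$q=\theta B^*+\psi+w^{-1/2}(B-B^*)\,1_{s\le w/2}-\beta N\,1_{s\le L+1}.$$
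The first two terms divide the cost of a slab between its two faces. The last two serve only to absorb errors.

The *reserve* at $z$ is
$$\kappa=B+\tau-\sum_{\text{arms through }z}(q-\psi).$$
Each outcome of $Z$ counted in $B$ is charged with total weight at most $1$. This is clear if all arms through $z$ have $\theta\le1/2$. If one has $\theta>1/2$, then by Lemma 2(c) the other has height above $w/2$, so it charges at most $1-\theta$. Consequently
$$\kappa\ \ge\ \tau+\tfrac12B'+\sum_{\text{arms through }z}\beta N\,1_{s\le L+1},\tag{5}$$
where $B'$ is the probability of those outcomes counted in $B$ that are not spanning for any arm with $\theta>0$. In particular, $\kappa\ge0$ and $\kappa\ge D/2-2\bar\Phi(0.49w)$.

Two more quantities are attached to a column:
$$S=\sum_{\rm arms}\int_0^{\min(\ell,w/2)}(B-B^*)\,ds,\qquad T=\int_{-1}^1\Pr[y+xn+Z^\perp\notin A_i\cup A_j]\,dx.$$

LEMMA 3. *Every column satisfies $N+T\le C\,(P\kappa(y)+S+F)$.*

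This bound is linear and has no additive error, which is what makes an exact result possible.

LEMMA 4. *There is a constant $C_0$ such that the total charge $I(y)=\sum_{\rm arms}\int_0^\ell qJ\,ds$ is nonnegative if $|\lambda|>C_0/w$, and is at least $-(C/w)P\kappa(y)$ otherwise.*

**Proof of Theorem 2:** Let $E_0$ be the set of points that have $m>\beta/\eta$ but fail the hypothesis of Lemma 2(b). At such a point, $P_a\kappa\ge\frac13e^{-w^2/10}$ for some $a\le a_0$. By Markov's inequality, $\eta|E_0|=o(1)\int\kappa$.

By Lemma 2(b,c), almost everywhere $\sum\psi\le\beta-\eta m+\eta1_{E_0}$, where the sum is over the arms through the point. The area formula gives
$$\int(B+\tau+\beta-\eta m)\ \ge\ (1-o(1))\int\kappa+\int_\Sigma I(y)\,dy.$$

Let $\Sigma_0$ be the part of $\Sigma$ where $|\lambda|\le C_0/w$. There $J\ge\gamma$. Since $\cosh\ge1$, we have $P\kappa(y)\le P\kappa(y+sn)+P\kappa(y-sn)$ for $0\le s\le1$. Integrating over these heights and using Lemma 2(c),
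$$\int_{\Sigma_0}P\kappa\le C\int P\kappa=C\int\kappa.$$
Lemma 4 now gives $\int_\Sigma I\ge-(C/w)\int\kappa$, and (2) follows. □

## 4. THE RANGE OF THE RESULT

**Narrow buckets.** Some lower bound on $r$ is necessary. As $r\to0$, the scheme has $p_2\sim p_1/c$. A concatenation of many wide hash functions has the same $p_1$, with $p_2$ arbitrarily close to $p_1^c$.

**Other norms.** Fix $1<p<2$ and $c>1$, and put $\epsilon=1-p_1$. The tail of the $p$-stable law gives $1-p_2=c\epsilon-(b+o(1))\epsilon^p$ as $\epsilon\to0$, with $b=b(p,c)>0$. Concatenating two wider copies, with the same overall $p_1$, replaces $b$ by $2^{1-p}b$. This is strictly better.

## 5. CONCLUSIONS

With wide buckets, one Gaussian projection followed by rounding is an optimal Euclidean hash function. The result has three limitations:

- We prove it only when $c$ is a power of two. We expect it to hold for every $c>1$.
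- We have not computed $w_0$, and the proof needs it to be large. Most experiments in [9] use $c=2$ and $r=4$, where $(p_1,p_2)\approx(0.8005,0.6095)$. Whether this point is optimal remains open.
- The gap closed by Theorem 1 is numerically small. For fixed $c$ and large $r$, the optimum exceeds the triangle-inequality bound by $e^{-(1+o(1))r^2/(2c^2)}$.

## APPENDIX

## A. FLAT POINTS AND COLUMNS

We use four facts, all independent of the dimension.

**(G1)** For $0\le g\le1$, the function $\Phi^{-1}(P_ag)$ is $a^{-1/2}$-Lipschitz. This is the Neyman–Pearson lemma.

**(G2)** (Hypercontractivity [15].) If $M$ is standard Gaussian and independent of $Z$, then $E|Pg(M)|^3\le(E\,g(M+Z)^2)^{3/2}$.

**(G3)** (Borell [4], Mossel and Neeman [13].) Let $X,X'$ be standard Gaussian vectors with correlation $1/\sqrt2$, and let $A,A'$ have Gaussian measures in $[\mu,1-\mu]$. Then $\Pr[X\in A,X'\in A']$ is at most its value for nested half-spaces of the same measures. If it is within $\delta$ of that value, then $A'$ differs from some half-space by a set of measure at most $C\mu^{-C}\delta^\gamma$.

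**(G4)** Let $|g|\le1$, and let $v$ be the signed distance to a hyperplane within distance $2$ of $z$. Then $Pg$ and its first two derivatives at $z$ have norm at most $C\sqrt R$, where $R=P(\omega(v)|g|)(z)$.

To prove (G4), pair a derivative with a unit tensor. The result is $E[g(z+Z)H(Z)]$, where $H$ is a polynomial of degree at most two with $EH^2\le2$. For $t>0$,
$$E|gH|\le R/t+E\big[|H|;\ \omega(v)\le t|H|\big].$$
The region $\omega=1$ contributes at most $2t$ to the last term. For $v_0\in\{0,w\}$, integrating first in $v$ shows that the strip $|v-v_0|\le1$ contributes at most $Ct\,(\sup\phi)\,E\sup H^2\le Ct$, with suprema taken across the strip. Now take $t=\sqrt R$.

**Proof of Lemma 1:** Write $\not\sim$ for "in different cells". By the definitions,
$$E\big[1_{z\not\sim z+Z}+1_{z\not\sim z-Z}-1_{z+Z\not\sim z-Z}\big]\le D(z).$$
The integrand is nonnegative. Hence the probability that $z$ is separated from both $z+Z$ and $z-Z$ is at most $D(z)$.

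(a) We use the link between the triangle inequality and Borell's theorem found in [12]. Let $M\sim N(z,I)$ and $X,Y=M\pm Z$, so that $X$ and $Y$ are independent. Let $f$ be the indicator of a union of cells, and put $e=Ef(X)$. Then
$$\Pr[f(X)\ne f(M)]-e(1-e)=\Pr[f(X)=f(Y)\ne f(M)]\le e^{-w^2/20}.$$
The identity remains valid when a different indicator is used at $M$, so its left side is nonnegative for half-spaces too. The deficit in (G3) is therefore at most $e^{-w^2/20}$. The display also shows that $Ef(M)\in[\mu,1-\mu]$ implies $e\in[\mu/3,1-\mu/3]$ when $\mu\ge3e^{-w^2/20}$.

Take $\mu=e^{-\gamma w^2}$ with $\gamma$ small. By (G3), every union of cells with $N(z,I)$-measure in $[\mu,1-\mu]$ is within $\mu^6$ of a half-space.

There cannot be three disjoint unions of measure at least $\mu$. Two of their half-spaces would have normals with inner product at least $-1/2$, and would overlap in measure at least $\mu^5$. Since $m(z)\ge\gamma/w$, grouping the cells greedily shows that the second largest cell $A_j$ has measure at least $\mu$. So $A_i\cup A_j$ has measure greater than $1-\mu$, and (a) follows. Also $|v(z)|\le L+o(1)$, because $m(z)>\beta/\eta$.

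(b) We pass from variance $a$ and the set $t\le|v|\le\ln w$ to variance $a+1$ and the set $4t\le|v|\le\ln w$, starting with $t=4^{-a_0}/w$. Let
$$X_k=z+\sqrt{a-1}\,Z_0+\sqrt2\,Z_k\qquad(k=1,2,3),$$
with the $Z_k$ independent. Each pair has the form $M\pm Z$ with $M\sim N(z,aI)$.

Suppose that $X_1\notin A_i$ and $4t\le v(X_1)\le\ln w$. With conditional probability $e^{-O(\ln^2w)}$, both $v(X_2)$ and $v(X_3)$ lie in $[-2t,-t]$. If the three midpoints obey the inductive hypothesis, then those of $X_1X_2$ and $X_1X_3$ are in $A_i$, and that of $X_2X_3$ is not. In that case some midpoint is separated from both of its ends.

So the new failure probability is at most $e^{O(\ln^2w)}$ times the sum of the old one and $P_aD(z)$. The opposite side and the cell $A_j$ are treated in the same way.

(c) By (G1), part (a) persists, with a smaller $\gamma$, when the center moves by $\gamma w$. Now apply Bessel's inequality to the Hermite coefficients of degree at most two. □

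**Proof of Lemma 2:** (a) The operator $Dn$ is the tangential Hessian of $u_i-u_j$, divided by $|\nabla(u_i-u_j)|\ge1/2$. The exact slabs contribute nothing to this Hessian. The two bounds thus follow from Lemma 1(c) and (G4). The Jacobian is $\det(I\pm sDn)$, and expanding its logarithm gives the formula.

(b) The point $z$ is flat. Let $y$ be the nearest zero of $u_i-u_j$. By Lemma 1(c), $|z-y|\le L+1$. Then $y$ is flat by (G1). The segment from $y$ to $z$ is normal to the zero set, and $u_i$ is the unique largest $u_k$ along it.

(c) Let $z=y_1+s_1n_1=y_2+s_2n_2$ lie on two arms, with $s_1\ge s_2$. Both arms belong to the leader $i$ of $z$. Put $v_k(\xi)=(\xi-y_k)\cdot n_k$, and let $\alpha$ be the angle between $n_1$ and $n_2$.

Consider the disc of radius $C_1w$ about $y_1$ in the hyperplane $v_1=0$, where $C_1$ is a large constant. Choose $a_0$ so large that, by (G1), the exceptional sets of Lemma 1(b) for $y_1$ and $y_2$ have measure $o(1)$ under $N(\xi,a_0I)$ for every $\xi$ in the disc.

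Then $|v_2|\ne1$ throughout the disc. At a point with $|v_2|=1$, the two descriptions of $A_i$ would contradict each other on a set of measure bounded below. Therefore
$$C_1w\sin\alpha\le\max(1,|v_2(y_1)|)\le2w.$$

Suppose that $\alpha<\pi/2$. Then $v_2(y_1)=s_2-s_1\cos\alpha\le w\sin\alpha$, so the display excludes $v_2(y_1)>1$. Two cases remain.

- If $v_2(y_1)<-1$, the first arm contains a point with $v_2=-1$ within distance $1+(w+1)\tan\alpha$ of $y_2$. For large $C_1$, Lemma 1(c) says that $i$ is not the leader there, a contradiction.
- If $|v_2(y_1)|<1$, then $|y_1-y_2|\le2$. Near $y_1$, the direction of $\nabla(u_i-u_j)$ is $e^{-\gamma w^2}$-Lipschitz. By Rolle's theorem, the component of $y_1-y_2$ along $n_1$ is $o(|y_1-y_2|)$. So is the orthogonal component, since $y_1-y_2=s_2(n_2-n_1)+(s_2-s_1)n_1$. Hence the arms coincide.

Distinct arms thus satisfy $|n_1+n_2|\le1/10$, so there are at most two.

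Finally, suppose that one of the columns is wide, and renumber so that it is the first. Put $s=s_1+s_2$. The point $y_1+sn_1$ is within $s/10$ of $y_2$, where $u_i\le1/2$. By (G1), $m(s)\ge\bar\Phi(s/10)$. This contradicts (4) if $2\le s\le0.72w$. If $s<2$, the nearly opposite normals contradict Lemma 1(c). □

## B. A LINEAR BOUND ON THE NEAR ERROR

**Proof of Lemma 3:** Place the origin at $y$ and put $\mathcal K=P\kappa(0)$. Let $M\sim N(0,I)$ and $X,Y=M\pm Z$. Let $K\ge10$ be a constant, to be fixed in Step 7. Until then, $C$ and $\gamma$ do not depend on $K$, while $C_K$ and $\gamma_K$ may.

**Step 1: choice of a hyperplane.** Let $v(\xi)=\xi\cdot\nu-t$, where $\nu$ is a unit vector and $\delta=|\nu-n|+|t|\le w^{-1/2}$. For $\xi\perp\nu$, define the height function
$$h_i(\xi)=\int_{-4}^4\big(1_{s>0}-f_i(\xi+(t+s)\nu)\big)\,ds.$$
Map the hyperplane $v=0$ to the graph over it of the affine part of $h_i$, taken in $L^2(N(0,2I))$. This map is continuous. By Lemma 1(b), its image has $\delta=O(1/w)$. By Brouwer's theorem, we may choose $v$ so that the affine part of $h_i$ vanishes.

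Put
$$G_i=(f_i-1_{v>0})1_{v<2K},\qquad G_j=(f_j-1_{v<0})1_{v>-2K},$$
$$e(M)=P\big(\min(1,|v|)(|G_i|+|G_j|)\big)(M),\qquad R=E\,e(M).$$
Lemma 1(b) gives $R=o(1)$. Our first goal is $R\le C\mathcal K$.

**Step 2: violations.** Call $(X,M,Y)$ a *violation* if, for $k=i$ or $k=j$, one of the following holds:

- $X,Y\in A_k$ and $k^*(M)\ne k$;
- $X,Y\notin A_k$, $k^*(M)=k$, and $|v(X)|,|v(Y)|\le2K$.

We claim that, given $M$, a violation has probability at most $C\kappa(M)+o(1)e(M)$. The first kind is counted in $\tau$. For the second kind, assume $k=i$ and $|v(M)|\le2K$. By (5), it suffices to bound
$$\Pr\big[\,|Z\cdot n'|>0.49w,\ |Z\cdot\nu|\le2K\,\big]\tag{6}$$
for each arm through $M$ with $\theta>0$, where $n'$ is the direction of the arm.

If $e(M)\ge1/w$, then (6) is $o(e(M))$. Otherwise most of the strip $-2\le v\le-1$ lies outside $A_i$, so $m(M)\ge\gamma_K$. Since $\theta>0$, the arm then belongs to a wide column, and by (4) the height of $M$ is at most $C_K$.

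Let $N'$ be the near error of that column, and $v'$ the signed distance to its tangent hyperplane. Wherever $vv'<0$, one of the two half-spaces misclassifies $A_i$. Integrate $\min(|v|,|v'|)$ under $N(M,I)$ over the set where $vv'<0$, $|v|\le1$ and $|v'|\le C_K$. This gives
$$\gamma_K|n'-\nu|^2\le e(M)+C_KN'=o(1).$$
So (6) is at most
$$2\bar\Phi(0.48w/|n'-\nu|)\le e^{-w^2}|n'-\nu|^2\le o(1)e(M)+\beta N'.$$
By (5), $\beta N'\le\kappa(M)$, which proves the claim.

In what follows, $\mathcal E$ denotes any quantity bounded by $C\mathcal K+o(1)R$. Violations thus have probability $\mathcal E$.

**Step 3: errors away from the hyperplane.** Call $M$ *typical* if $|PG_i(M)|$, $|PG_j(M)|$ and $\kappa(M)$ are all at most $0.05$. The strip $|v|\le0.04$ contributes less than $0.04$ to $PG_i$. The rest of $G_i(X)$ is nonzero with probability at most $25R$. The same holds for $G_j$. By (G2), $M$ is atypical with probability at most $C(\mathcal K+R^{3/2})=\mathcal E$.

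At a typical point $\tau\le0.05$, and $u_{k^*}\ge0.4$ because $B\ge2m-1$. Hence the following hold, together with their mirror images for $j$:

- If $1\le v\le K$, then $u_i\ge0.78$, so the label and the leader are both $i$.
- If $v\le-1$, then $u_i\le0.21$, so neither is $i$.
- If $|v|\le1$, then $u_i+u_j\ge0.88$, so both lie in $\{i,j\}$.

Take independent $X_1,X_2,X_3\sim N(0,2I)$. Suppose that $G_i(X_1)\ne0$ and $|v(X_1)|\ge4$. With probability at least $\gamma$, both $X_2$ and $X_3$ lie on the other side of the hyperplane, at distance between $1$ and $2$. As in Lemma 1(b), some midpoint is then atypical or some pair gives a violation. The same holds for $j$. So the region $|v|\ge4$ contains errors of total probability $\mathcal E$.

**Step 4: errors near the hyperplane.** This step is a Gaussian analogue of the linearity test of [3]. Let $f$ equal $f_i$ on $|v|\le4$, and let $f^*$ equal $1[k^*=i]$ on $|v|\le1$. Elsewhere let both equal $1_{v>0}$. The event $f(X)=f(Y)\ne f^*(M)$ forces $|v(X)|,|v(Y)|\le6$. By Steps 2 and 3, it has probability $\mathcal E$.

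Fix the components of $X,Y$ orthogonal to $\nu$. Let $h_X,h_Y,h^*$ be the heights of $f,f,f^*$ on the resulting three lines, and put $\tilde h=2h^*-h_Y$. Parametrizing the lines by $v$, we have for every $x$
$$\int\big[f_Y(s)-f^*_M((x+s)/2)\big]\,ds=\tilde h-x.$$
Whenever $f_X(x)\ne1_{x>\tilde h}$, the event above therefore occurs for a set of values $s$ of length at least $|x-\tilde h|$. The relevant Gaussian densities are bounded below, so
$$E\int|x-\tilde h|\,\big|f_X(x)-1_{x>\tilde h}\big|\,dx=\mathcal E.\tag{7}$$
The inner integral is at least $(h_X-\tilde h)^2/2$. Thus $E(h_X+h_Y-2h^*)^2=\mathcal E$.

Here $h^*$ depends only on $M$. A Hermite component of $h_i$ of degree $k\ge2$ contributes $2-4\cdot2^{-k}\ge1$ times its squared norm to $E\operatorname{Var}(h_X+h_Y\mid M)$. By Step 1 there are no other components. Hence $Eh_X^2$, $E(h^*)^2$ and $E\tilde h^2$ are all $\mathcal E$. Then (7) shows that the contribution of $G_i$ to $R$ is $\mathcal E$.

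Repeat the argument with $1-f_j$ and $1[k^*\ne j]$. The new $h^*$ differs from the old one only through atypical points, so again $E(h^*)^2=\mathcal E$. Independence gives $2Eh_X^2\le E(h_X+h_Y)^2=\mathcal E$, and we conclude as before. Thus $R=\mathcal E$, that is, $R\le C\mathcal K$.

**Step 5: the labels at $M$.** Consider the lines parallel to $\nu$. On each of them, $\sup_{|v|\le1}e\le C\int_{-2}^2e\,dv$. By (G4) and Markov's inequality, $\partial_\nu(u_i-u_j)\ge\gamma$ on $|v|\le1$, except on lines of total probability $CR$.

On such a line, let $v_0$ be the point of $[-1,1]$ minimizing $|u_i-u_j|$. It differs from $h^*$ by at most the length of the atypical part of the interval. A typical point labelled $i$ below $v_0$, or $j$ above $v_0$, has $\tau\ge\gamma|v-v_0|$. Together with Step 3, this gives
$$E\big[\min(1,|v|)\big(|G_i|1_{v<K}+|G_j|1_{v>-K}\big)(M)\big]+\Pr\big[|v(M)|\le2,\ M\notin A_i\cup A_j\big]\le C\mathcal K.\tag{8}$$

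**Step 6: return to the column.** Let $R_1$ and $R_2$ be the parts of $\sum_{\rm arms}\int|\bar G|\omega\phi$ coming from $x<K-1$ and $x\ge K-1$ respectively. The coordinates $x=M\cdot n$ and $v(M)$ differ by more than $1$ with probability at most $\delta^3$.

Outside that event, $f_i-f_j-\operatorname{sgn}v$ is the sum of an odd function of $x$, terms controlled by (8), and terms controlled by $R_2$. At the origin, $u_i-u_j$ has zero value and zero gradient orthogonal to $n$. For $P(\operatorname{sgn}v)$, these two quantities have total size at least $\gamma\delta$. So (G4) gives $\delta^2\le C(\mathcal K+R_2)$.

Where $|x|>2|x-v|$, the two coordinates have the same sign and comparable size. The remaining region contributes at most $C\delta^2$ to $R_1$. Hence (8) yields
$$R_1+T\le C(\mathcal K+R_2).\tag{9}$$

**Step 7: holes inside the slab.** Put $\mathcal H=\sum_{\rm arms}\int_{K-1}^{0.99w}|\bar G|\,\phi(x/2+1)\,dx$. Consider pairs with one end at height $x\in(K-1,\min(2\ell,0.99w))$ and the other at height $x'\in(-2,-1)$. They are not spanning, and their midpoints lie on the arm below $w/2$. Both ends are outside the cell with conditional probability at least $|\bar G(x)|-|\bar G(x')|$. Their density in $S$ is $\phi((x-x')/2)\ge\phi(x/2+1)$. So the part of $\mathcal H$ with $x<2\ell$ is at most $S+CR_1$.

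If $2\ell<0.99w$, the remaining part is at most $C\bar\Phi(\ell)$. In that case $m(\ell)\ge1/2$, and (3) gives $\int_{K-1}^{\ell+1}|\bar G|\ge\gamma$. The part already bounded is then at least $\gamma\phi(\ell/2+2)$, which dominates the remaining part. Thus $\mathcal H\le C(S+R_1)$.

Finally, $R_2\le\epsilon_K\mathcal H+CF$, where $\epsilon_K\to0$ as $K\to\infty$. For a large constant $K$, inequality (9) therefore gives $R_1+T+\mathcal H\le C(\mathcal K+S+F)$. Since $N\le C_KR_1+\mathcal H$, the lemma follows. □

## C. THE CHARGE OF A COLUMN

**Proof of Lemma 4:** Negative charges occur only at heights $s\le L+1$. By Lemma 1(c), they total at most $C\eta e^{|\lambda|(L+1)}$.

**Case 1: $|\lambda|>C_0/w$.** On the arm along which $J$ grows, $\psi\ge\beta/4$ for $\gamma w/2\le s\le\gamma w$. These heights contribute at least $\gamma\beta w\,e^{\gamma|\lambda|w}$. Since $\eta\le C\beta w$, we get $I\ge0$ for large $C_0$.

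In the remaining cases $\gamma\le J\le C$.

**Case 2: the column is not wide.** Then $\eta\le N/w$ and $F=o(N)$. By Lemma 3,
$$I\ge\gamma w^{-1/2}S-C\eta\ge-(C/w)P\kappa(y).$$

**Case 3: the column is wide.** Call an error *negligible* if it is at most $(C/w)(N+T)+o(1)F$. We will prove that
$$\sum_{\rm arms}\int_0^\ell(\theta B^*+\psi)J\,ds\ \ge\ \gamma F-\text{negligible}.\tag{10}$$
The term $\beta N$ in $q$ is negligible. So (10) gives $I\ge\gamma F+\gamma w^{-1/2}S-(C/w)(N+T)$, and Lemma 3 completes the proof. We prove (10) by linearizing in $G$, one arm at a time.

**Step 1: the weight and the range.** Since $|\theta B^*+\psi|\le e^{-0.12w^2}$, Lemma 2(a) lets us replace $J$ by $e^{\lambda s}$ at negligible cost.

We may also replace $\ell$ by $w-L$. If $\ell\ge w-L$, this discards nonnegative terms. If $\ell<w-L$, then $\ell>0.72w$ by (4), and the extension adds at most $C\beta w$. Moreover $m(\ell)\ge1/2$, so (3) gives $\int_1^{\ell+1}|\bar G|\ge\gamma$. Then $N+F\ge\beta e^w$, and the addition is negligible.

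We also discard $\theta B^*\ge0$ for $s>0.81w$, where $\theta$ vanishes for the exact slab.

**Step 2: linearizing $B^*$.** In computing $B^*$, replace $G$ by zero except on $[-1,1]\cup[0.99w,1.1w]$. The integrated error is at most $C\int|\bar G(x)|\bar\Phi(\mu(x))\,dx$ over the discarded heights. Here $\mu(x)$ is the least value of $|x-s|$ for a spanning pair with one end at $x$ and midpoint $s\in[0,0.81w]$. There are three ranges:

- For $x<-1$, we have $\mu\ge\max(|x|,0.49w)$, so $\bar\Phi(\mu)\le C\varpi/w$.
- For $1<x<0.01w$, we have $\mu\ge0.49w$, and the same bound holds.
- For $x>1.1w$, we have $\mu\ge\max(x-0.81w,\ (x-0.01w)/2)$. Hence $\mu^2\ge w^2/4+(x-w)^2+0.01wx$, so $\bar\Phi(\mu)=o(\varpi)$.

The error is therefore negligible.

Let $b_1(Z^\perp)$ and $b_2(Z^\perp)$ be the integrals of $|G(xn+Z^\perp)|$ over $[-1,1]$ and $[0.99w,1.1w]$. By rearrangement, $Eb_1^2\le CN$ and $Eb_2^2\le e^{0.14w^2}F$. The part of $B^*$ that is quadratic in $G$ integrates to at most
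$$C\phi(0.49w)\,(Eb_1^2\,Eb_2^2)^{1/2},$$
which is negligible.

**Step 3: linearizing in $m$.** Let $\varrho=\sup_{0\le s\le0.81w}|m(s)-m_0(s)|$. By (3) and rearrangement,
$$\varrho^2\le C\sup_s\int|\bar G|\,\omega\,\phi(x-s)\,dx\le e^{0.115w^2}(N+F).$$

For $s>L+1$ we use $\psi\ge\frac12(\beta-\eta m)$. For $s\le L+1$, the function $\psi$ differs from its linearization at $m_0$ only where $|m_0-\beta/\eta|\le\varrho$, and there by at most $\eta\varrho$. Since $|m_0'|\ge w^{-2}$ on this range, the error is at most $C\eta w^2\varrho^2$, which is negligible.

By (4), $\theta=1/2$ on $[0.22w,0.72w]$, both for $m$ and for $m_0$. Outside this interval,
$$B_0\le\phi(0.7w),\qquad |B^*-B_0|\le C\phi(0.7w)\,E(b_1+b_2).$$
So the Taylor remainder of $\theta B^*$ is at most
$$C\phi(0.7w)\,m_1^{-2}\,(\varrho^2+Eb_1^2+Eb_2^2).$$
Its integral is negligible too.

Let $\theta_0$ and $q_0$ denote $\theta$ and $\theta B^*+\psi$ for the exact slab of width $w$. Up to negligible errors, the arm contributes at least
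$$\int q_0(s)e^{\lambda s}\,ds+\int\bar G(x)\big(\Lambda^+(x)-\Lambda^-(x)\big)\,dx.\tag{11}$$
The kernel $\Lambda^+$ comes from the dependence on $m$:
$$\Lambda^+(x)=\int_0^{w-L}a(s)\phi(x-s)e^{\lambda s}\,ds,\qquad a=-\partial_m(\theta B_0+\psi)\big|_{m=m_0}\in[\eta/3,2\eta].$$
The kernel $\Lambda^-$ comes from $B^*$:
$$\Lambda^-(x)=2\int\theta_0(s)\phi(x-s)e^{\lambda s}\,ds.$$
This integral runs over $0<s<x/2$ when $x\in[0.99w,1.1w]$, and over $(x+w)/2<s<0.81w$ when $|x|\le1$. For other $x$, $\Lambda^-(x)=0$.

For an exact slab of width $W$ near $w$, the values of $\theta B^*+\psi$ at heights $s$ and $W-s$ add up to the local cost. With $\lambda=0$, an arm therefore collects $V(W)/2$. Since $V(w)=V'(w)=0$,
$$\int q_0=0,\qquad\text{and}\qquad\Lambda^+(w)=\Lambda^-(w)\ \text{ when }\lambda=0.\tag{12}$$

**Step 4: the constant term.** The two arms have opposite values of $\lambda$. We have $q_0\ge-\eta$ on $[0,L]$, $q_0\ge0$ beyond $L$, and $q_0\ge\beta/4$ on $[w/4,w/2]$. By (12), the first terms of (11) add up to
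$$2\int q_0(s)(\cosh\lambda s-1)\,ds\ge(\gamma\beta w^3-C\eta L^3)\lambda^2\ge\gamma\beta w^3\lambda^2.\tag{13}$$

**Step 5: heights below $0.99w$.** For $x<-1$ and for $1<x<0.99w$, we have $\Lambda^+\le C\eta\Phi(x)\le\varpi/w$, so the contribution is negligible.

On $[-1,1]$,
$$\Lambda^+-\Lambda^-=\Lambda_0+O\big(e^{-0.12w^2}(|x|+|\lambda|)\big),$$
where $\Lambda_0$ is the same for both arms and $|\Lambda_0|\le e^{-0.12w^2}$. The integrals $\int_{-1}^1\bar G$ of the two arms add up to $-T$, and $\int_{-1}^1|\bar G|\le C\sqrt N$. So this range costs a negligible amount plus $o(\beta)\lambda^2$.

**Step 6: heights above $0.99w$.** For $x>1.1w$ we have $\bar G\ge0$ and $\Lambda^+\ge\gamma\varpi$.

On $[0.99w,1.1w]$, first take $\lambda=0$. Then
$$(\ln\Lambda^+)'\ge-(x-w+L)_+-C\ge-0.11w.$$
Also $\Lambda^-=\bar\Phi(x/2)$, up to an error that is at most $e^{-0.29w^2}$ together with its derivative. Hence $(\ln\Lambda^-)'\le-0.24w$. By (12), the function $\ln(\Lambda^+/\Lambda^-)$ vanishes at $w$ and has slope at least $w/8$.

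Restoring $\lambda$ changes this logarithm by at most $|\lambda|w$. The sign of $\bar G$ is that of $x-w$. For $|x-w|\ge16|\lambda|$ we therefore get
$$\bar G\,(\Lambda^+-\Lambda^-)\ge\gamma\,|\bar G|\,\varpi.$$
On the remaining interval, both $|\Lambda^+-\Lambda^-|$ and $\varpi$ are at most $C\beta w|\lambda|$. So the heights above $0.99w$ contribute at least $\gamma F-C\beta w\lambda^2$ over the two arms.

The gain (13) exceeds the multiples of $\lambda^2$ lost in Steps 5 and 6. This proves (10), and the lemma. □
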